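# A SHORT PROOF OF HALL'S THEOREM ON SEARCH WITH RANDOM OVERLOOK PROBABILITIES

Claude

*Autonomous unpublished manuscript*

An object lies in one of $N$ boxes, and the chance that a search overlooks it is a random variable which that search reveals. Hall proved that if the overlook sequences of different boxes are independent and each satisfies a monotonicity condition, then expected cost is minimized by always searching where the current chance of success per unit cost is greatest. We prove this theorem by writing the expected cost as a sum over pairs of searches, every term of which the rule minimizes. The same representation gives Hall's theorem for discounted reward. Neither proof uses dynamic programming, interchanges of searches, or the existence of an optimal policy.

**1. Introduction and summary.** A stationary object occupies box $i$ with probability $p_i\ge 0$, where $\sum_{i=1}^N p_i=1$, and one box is searched each day. If the object is in box $i$, the $j$th search of that box misses it with probability $\alpha_{ij}$. The $\alpha_{ij}$ are $[0,1]$-valued random variables with a known law, independent of the object's location, and the searcher sees $\alpha_{ij}$ on making that search. The $N$ sequences $\{\alpha_{ij}\}_{j\ge1}$ are independent of one another, but there may be dependence within each.

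In the *problem with cost*, a search of box $i$ costs $c_i>0$, and the expected total paid until discovery is to be minimized. In the *problem with discounted reward*, the process survives a failed search of box $i$ only with probability $\beta_i\in(0,1)$, and the probability of discovery is to be maximized.

For nonrandom overlook probabilities, the first problem was treated by Blackwell [2], Black [1] and Kadane [7], and the second by Sweat [12]. Hall [5] showed that their ratio rules remain optimal for random overlook probabilities under his strong monotonicity condition (Definition 1 below). He later studied the probability of discovery within a fixed number of days [6]. The proof in [5] for the problem with cost builds a decision model on histories of posterior distributions and obtains an optimal policy from Strauch [11]. It then advances one search by a random number of adjacent interchanges, and repeats that argument at every stage.

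Another approach starts from Kelly's observation, in the discussion of Gittins [4], that the classical search problem is a multi-armed bandit. Hall's condition corresponds to decreasing rewards, for which see Section 4 of Wang [13]. To pass from that discounted result to the problem with cost, one must still allow unequal durations and remove the discount.

Our proof needs none of these steps. Each potential search $b$ has a cost $c_b$ and a random index $\rho_b$ which does not depend on the policy. A single conditional expectation shows that the expected cost is the mean of a sum in which each pair of searches $a,b$ contributes $c_ac_b$ times the index of whichever comes later. Under Hall's condition the ratio rule always puts the smaller index later, so it is optimal.

The ingredients have precedents. Black [1] already viewed a policy as an arrangement of individual searches. Counting by pairs is a known way to prove Smith's rule [10] for finitely many deterministic jobs; see, for example, Lemma 9 of Lindermayr and Megow [9]. Flores, Deshpande, Brea and Wilson [3] decompose a search cost in this way when each alternative is inspected once. Replacing a reward by its conditional mean is standard in bandit theory, and our bound for the discounted problem is in the spirit of Weber [14] and of Kleinberg, Waggoner and Weyl [8]. What we add is the observation that the count by pairs applies directly to Hall's infinite, adaptive problem, even for policies that leave some searches undone.

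Section 2 contains two short lemmas. Sections 3 and 4 deduce Hall's two optimality theorems, with formulas for the optimal values. Section 5 gives two further consequences.

**2. The order defined by a search policy.** Call $b=(i,j)$, the $j$th search of box $i$, a *look*, and write $c_b=c_i$ and $\beta_b=\beta_i$. Fix $[0,1]$-valued Borel versions of the conditional expectations, and put

$$r_b=p_i\Big(\prod_{k<j}\alpha_{ik}\Big)\big[1-E(\alpha_{ij}\mid\alpha_{i1},\dots,\alpha_{i,j-1})\big],\qquad \rho_b=r_b/c_b .$$

We call $\rho_b$ the *index* of $b$.

Let the array $\alpha=(\alpha_{ij})$, the location of the object and the outcomes of all looks be drawn in advance. Let $Z$ be the first successful look in the box that holds the object, if there is one. Thus $Z$ does not depend on the policy, and

$$P(Z=(i,j)\mid\alpha)=p_i\Big(\prod_{k<j}\alpha_{ik}\Big)(1-\alpha_{ij}).\tag{1}$$

A *policy* $\sigma$ chooses each day's box as a Borel function of the earlier choices and the overlook probabilities seen so far. Given $\alpha$, run $\sigma$ forever as though every look failed. List the looks in the order in which this run takes them, and place any it never takes after all the others, in lexicographic order. This defines a total order $\prec$ on all looks, depending only on $\sigma$ and $\alpha$. The actual search follows the run until it reaches $Z$.

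DEFINITION 1. The *strong monotonicity condition* (S.M.C.) holds if, for each $i$, the quantity $(\prod_{k<j}\alpha_{ik})[1-E(\alpha_{ij}\mid\alpha_{i1},\dots,\alpha_{i,j-1})]$ is a.s. nonincreasing in $j$.

Under the S.M.C., the indices within each box are a.s. nonincreasing.

DEFINITION 2. On a given day, the *available* looks are the first untaken look of each box. An *index policy* is one whose run a.s. takes, on every day, an available look of greatest index.

This is the Blackwell–Black–Kadane rule of [5], with arbitrary tie-breaking. Indeed, suppose each box $l$ has been searched $m(l)$ times without success, and let $D=\sum_l p_l\prod_{k\le m(l)}\alpha_{lk}$. By Bayes' rule, an available look $b$ has chance of success per unit cost $\rho_b/D$. (If $D=0$, all untaken looks have index zero and every choice is allowed.)

LEMMA 1. *Fix a policy and a look $b$. Let $H$ be a $[0,\infty]$-valued Borel function of $\alpha$ that is determined by the set $\{a:a\prec b\}$. Then*

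$$E[H\,1_{\{Z=b\}}]=E[H\,r_b].$$

PROOF. Let $b=(i,j)$. The run sees none of $\alpha_{ij},\alpha_{i,j+1},\dots$ before it takes $b$, and never sees them if it never takes $b$. Altering these values therefore leaves $\{a:a\prec b\}$ unchanged. So $H$ is measurable with respect to the $\sigma$-field $\mathscr G$ generated by the other entries of $\alpha$. By (1) and the independence of the $N$ sequences, $P(Z=b\mid\mathscr G)=r_b$. □

LEMMA 2. *Under the S.M.C., the order of an index policy a.s. satisfies $\rho_a\ge\rho_b$ whenever $a\prec b$.*

PROOF. Let $a\prec b$. If $a$ is taken on some day, let $b'$ be the look available that day in the box of $b$. Then $\rho_a\ge\rho_{b'}\ge\rho_b$.

If $a$ is never taken, neither is $b$. By the first case, each of the infinitely many looks taken has index at least $\rho_b$. But the indices are a.s. summable, since $E\sum_d r_d=\sum_dP(Z=d)\le1$. Hence $\rho_b=0\le\rho_a$. □

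**3. Optimality in the problem with cost.** Write $\varphi_\sigma$ for the expected cost of $\sigma$, and $\varphi=\inf_\sigma\varphi_\sigma$. The symbol $\sum_{\{a,b\}}$ denotes a sum over unordered pairs of looks, including those with $a=b$. The first assertion below is Hall's main theorem ([5], Section 3, Theorem 3).

THEOREM 1. *Under the S.M.C., every index policy minimizes the expected cost. If moreover $\varphi<\infty$, then no other policy does, and*

$$\varphi=E\sum_{\{a,b\}}c_ac_b\min(\rho_a,\rho_b).\tag{2}$$

PROOF. We may assume that $Z$ exists a.s., since otherwise every policy has infinite expected cost. On $\{Z=b\}$ the total paid is $\sum_{a\preceq b}c_a$. This holds even if $b$ is never taken, for then both quantities are infinite. Apply Lemma 1 with $H=\sum_{a\preceq b}c_a$ and sum over $b$. All terms are nonnegative, so for every policy

$$\varphi_\sigma=E\sum_b r_b\sum_{a\preceq b}c_a=E\sum_{a\preceq b}c_ac_b\,\rho_b,\tag{3}$$

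where the last sum runs over both $a$ and $b$. Each unordered pair occurs in that sum exactly once, and $\rho_b\ge\min(\rho_a,\rho_b)$. Thus $\varphi_\sigma$ is at least the right side of (2), which does not depend on $\sigma$. By Lemma 2, an index policy gives equality in every term.

If the bound is finite, any policy attaining it must a.s. give equality in every term. Its order then has nonincreasing indices, so it is an index policy. □

Independent randomization cannot improve on this bound, or on that of the next section, as one sees by conditioning on the randomizing device.

**4. Optimality in the problem with discounted reward.** Now define the indices with $c_i=1-\beta_i$. The index policies are then the Sweat policies of [5]. Write $I_\sigma$ for the probability that $\sigma$ finds the object. Let $F$ be a random set of looks, independent of $\alpha$, which contains each look $b$ independently with probability $1-\beta_b$. One may think of $F$ as the set of looks after which the process would be stopped. The following contains Theorem 3 of Section 4 of [5].

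THEOREM 2. *Under the S.M.C., a policy maximizes $I_\sigma$ if and only if it is an index policy. The maximum is $E\sup_{b\in F}\rho_b$.*

PROOF. Given $\alpha$ and $Z=b$, the object is found with probability $\prod_{a\prec b}\beta_a$; this product is zero if $b$ is never taken. By Lemma 1,

$$I_\sigma=E\sum_b\rho_b\,(1-\beta_b)\prod_{a\prec b}\beta_a .$$

The run a.s. meets $F$. Let $B$ be the first member of $F$ that it takes. The coefficient of $\rho_b$ above is $P(B=b\mid\alpha)$, so

$$I_\sigma=E\rho_B\le E\sup_{b\in F}\rho_b .\tag{4}$$

The right side is finite and does not depend on $\sigma$. By Lemma 2, an index policy gives equality.

With positive probability, the run of any other policy takes some look $a$ while a look $b$ of greater index is untaken. Given such an $\alpha$, the event $\{B=a,\ b\in F\}$ has positive probability. The inequality in (4) is then strict. □

**5. Applications.** We close with two further uses of the identities in (3) and (4). Neither identity required the S.M.C.

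(a) *The loss from using another policy.* Assume the S.M.C. and $\varphi<\infty$. Since $\rho_b=\min(\rho_a,\rho_b)+(\rho_b-\rho_a)^+$, formulas (2) and (3) give

$$\varphi_\sigma=\varphi+E\sum_{a\prec b}c_ac_b\,(\rho_b-\rho_a)^+$$

for every policy. This is the analogue, for adaptive search, of the inversion formula in Lemma 9 of [9].

(b) *The choice of the first box.* Hall also gives a criterion for the first search that does not assume the S.M.C. (Theorem 1 of Sections 3 and 4 of [5]). It can be read off from the same identities. In each problem we use the indices belonging to that problem.

THEOREM 3. *Let $e=(1,1)$, and suppose that $\rho_e\ge\rho_a$ a.s. for every look $a$ outside box 1. In either problem, for each policy $\sigma$ there is a policy $\sigma'$ which starts with box 1 and is at least as good. It is strictly better if $\sigma$ starts with a look of index less than $\rho_e$ and, in the problem with cost, $\varphi_\sigma<\infty$.*

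PROOF. Let $\sigma'$ take $e$ and then imitate $\sigma$. If $\sigma$ calls for $e$, then $\sigma'$ supplies the recorded value of $\alpha_{11}$ and passes to the next look of $\sigma$. The order of $\sigma'$ is that of $\sigma$ with $e$ moved to the front, and every look $a$ that $e$ overtakes lies outside box 1.

In the problem with cost we may again assume that $Z$ exists a.s. The only terms of (3) that change are those of the pairs $\{a,e\}$ just described, and each goes from $c_ac_e\rho_e$ to $c_ac_e\rho_a$. In (4), the look $B$ either stays the same or changes from such an $a$ to $e$. So $\sigma'$ is at least as good in both problems.

Finally, suppose that the first look $a$ of $\sigma$ has $\rho_a<\rho_e$. The pair $\{a,e\}$ in the first problem, and the event $\{a,e\in F\}$ in the second, yield a gain of $c_ac_e(\rho_e-\rho_a)>0$. □
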